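# How Many Categories Does Calibration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A player sorts periods into categories and uses smooth fictitious play within each. Fudenberg and Levine showed that one category for each of her $K$ actions makes her calibrated, and suggested that one for each pair of actions is enough. We show that, once the permitted error $\varepsilon$ is small enough, $K-1$ categories are necessary. This holds for all random and history-dependent classification rules, provided each category plays an $\varepsilon$-best response to its own sample. Conversely, $K-1$ categories suffice if the rule may randomize and the smoothing may differ across categories. We also determine the trade-off with the error: for large $K$ and $\varepsilon\le 1/33$, the logarithm of the number of categories needed is of order $\min\{\log K,\ \varepsilon^{-1}\log\log K\}$. This order is attained by a deterministic classification rule and ordinary logistic fictitious play.

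## 1. Introduction

A player repeatedly chooses one of $K$ actions and then observes an outcome generated by an unknown process. She is *calibrated* if, in the long run, she could not have gained much by systematically replacing each of her actions with some other action. This is also called having no swap regret. When all players in a game are calibrated, average play approaches the correlated equilibria (Foster and Vohra [1997]).

Fudenberg and Levine [1997] obtain calibration from simple parts. A classification rule assigns each period to a category, and each category gives a smoothed best response to the outcomes assigned to it so far. If the category is the player's own current action, the resulting play is calibrated. They also suggest that a category may contain two actions without harm, which would halve the number of categories. Their classification rules may depend on the entire history, so much larger savings are conceivable. We ask how large the savings can be.

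An example shows the obstacle. The player may guess the outcome, earning 1 if she is right and 0 if she is wrong, or she may take a safe payoff of $3/4$. Outcomes come in runs of rapidly increasing length. A calibrated player can then make little use of the safe action, since guessing the current run would have been better. But a category cannot pass from guessing one outcome to guessing another without a long spell in which its sample is mixed, and during that spell it plays safe. So each outcome needs a category of its own.

We turn this into a proof that $K-1$ categories are necessary when the permitted error $\varepsilon$ is sufficiently small. In particular, conditioning on pairs fails for every $K\ge4$. The classification rule may randomize, know the payoffs, and have unlimited memory. We assume only that each category plays an $\varepsilon$-best response to its sample, and this is automatic for an $\varepsilon$-calibrated procedure of the Fudenberg–Levine type. The bound is exact if random rules and category-specific smoothing are allowed.

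For a fixed error and many actions, the answer is different. We construct a deterministic classification rule under which logistic fictitious play is $\varepsilon$-calibrated with $(\log K)^{O(1/\varepsilon)}$ categories. For $\varepsilon\le1/33$ we prove that the exponent has the right order, up to the point where the count is polynomial in $K$. At an error of $1/(50\log K)$, at least a constant multiple of $K/\log K$ categories is already required.

Three lines of research are related. The first builds calibrated play out of procedures that compete only with fixed actions. Blum and Mansour [2007], like Fudenberg and Levine, combine $K$ such procedures through a fixed point. Stoltz and Lugosi [2005] use a single procedure on an enlarged set of alternatives. Our bounds concern procedures whose parts respond to actual observations with the original actions, so they do not apply to constructions of the latter kind.

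The second and closest line is the work of Dagan, Daskalakis, Fishelson and Golowich [2024] and Peng and Rubinstein [2024]. They mix about $1/\varepsilon$ layers of learners, restarted on different time scales, and obtain swap regret $\varepsilon$ for the mixed actions within $(\log K)^{\tilde O(1/\varepsilon)}$ periods. We take the idea of layers from them. Their argument needs all layers to see the same data. A deterministic classification rule cannot simply rotate among the layers, because Nature would know whose turn it is, and the player's own action supplies little randomness when it is nearly pure. Most of our construction deals with this difficulty.

The third line consists of lower bounds for swap regret, in those two papers and in Blum and Mansour [2007] and Ito [2020]. These bound the number of periods needed. We allow unlimited time and bound the number of categories, a question for which we know of no earlier lower bound. Section 5 borrows from Dagan et al. the device of a tree whose actions pay more at greater depth.

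## 2. The Model

There is a set $A$ of $K$ actions, a finite set $Y$ of outcomes, and a utility $u(a,y)\in[0,1]$. In period $t$ the player chooses $a_t$, the period is assigned to one of $m$ categories, denoted $\psi_t$, and the outcome $y_t$ is observed. We write $u_t=u(\cdot,y_t)$. An *outcome function* gives the distribution of $y_t$ as a function of the past. Given the past, $y_t$ is independent of $(a_t,\psi_t)$. Logarithms are natural unless a base is shown.

Each category $j$ has a prior sample of finite positive size. Its *belief* $\gamma_t^j$ is the distribution of outcomes in that sample together with the earlier periods assigned to $j$. Its *response* is
$$q_t^j=\arg\max_{\alpha\in\Delta(A)}\ u(\alpha,\gamma_t^j)+v_j(\alpha).$$
Here $v_j$ is bounded, smooth, strictly concave, and steep at the boundary, so responses are continuous in beliefs and have full support. *Logistic* fictitious play is the case in which every $v_j$ equals $-\kappa^{-1}\sum_a\alpha(a)\log\alpha(a)$, with the same $\kappa$.

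A *classification rule* specifies, as a function of the past, the probability $\pi_t(j\mid a)$ that $\psi_t=j$ when $a_t=a$. It is *deterministic* if these probabilities are all 0 or 1. The associated *categorical smooth fictitious play* draws $a_t$ from the unique distribution $p_t$ that satisfies
$$p_t=\sum_j w_t(j)\,q_t^j,\qquad w_t(j)=\sum_a p_t(a)\,\pi_t(j\mid a).\tag{1}$$
Thus $w_t(j)$ is both the weight on the response of category $j$ and the probability that $j$ receives the observation. Fudenberg and Levine use a common smoothing function and deterministic rules, and note that random rules can also be accommodated.

**Definition 1:** Let
$$C_T=\max_{\phi:A\to A}\sum_{t\le T}\big[u_t(\phi(a_t))-u_t(a_t)\big].$$
A procedure is *$\varepsilon$-calibrated* if $\limsup C_T/T\le\varepsilon$ almost surely, for every outcome function.

**Definition 2:** A procedure is *$\varepsilon$-myopic* if, in every category and at every belief, the response earns within $\varepsilon$ of the best payoff against that belief.

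**Remark 1:** With a common smoothing function, $\varepsilon$-calibration implies $\varepsilon$-myopia. Let outcomes be independent draws from any $\gamma$. The belief of each category that is used infinitely often converges to $\gamma$. Hence average utility converges to the utility of the common response to $\gamma$. Constant maps $\phi$ in Definition 1 show that this is within $\varepsilon$ of the best.

We often use the following consequence of the strong law for martingales. If $X_t$ is uniformly bounded and is determined by the past and $y_t$, then almost surely
$$\sum_{t\le T}\big(1[\psi_t=j]-w_t(j)\big)X_t=o(T),\qquad \sum_{t\le T}\big(1[a_t=a]-p_t(a)\big)X_t=o(T).\tag{2}$$
In particular, $C_T$ changes by $o(T)$ if we average over $p_t$ in place of using $a_t$.

## 3. Counting Categories

Let $N(K,\varepsilon)$ be the least $m$ such that every decision problem with $K$ actions has an $\varepsilon$-calibrated, $\varepsilon$-myopic categorical smooth fictitious play with at most $m$ categories. Let $N_0(K,\varepsilon)$ be the corresponding number when only deterministic rules and logistic fictitious play are allowed. Classifying by the current action gives
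$$N(K,\varepsilon)\le N_0(K,\varepsilon)\le K.$$

We state the results here. The lower bounds are proved in Sections 4 and 5, and the upper bounds in Section 6.

**Proposition 1:** If $K\ge3$ and $\varepsilon\le 10^{-K}/K$, then $N(K,\varepsilon)\ge K-1$.

**Proposition 2:** If $K\ge2$ and $\varepsilon>0$, then $N(K,\varepsilon)\le K-1$.

In the wider class, then, exactly one category can be saved when the error is small. The next two results describe larger errors.

**Proposition 3:** Let $B\ge2$ and $D\ge1$ be integers with $2B^D(4D)^{B-1}\le K$. If $\varepsilon<1/(32D)$, then $N(K,\varepsilon)>B^D/80$.

**Proposition 4:** There are absolute constants $C$ and $K_0$ such that $N_0(K,\varepsilon)\le(\log K)^{C/\varepsilon}$ whenever $K\ge K_0$ and $0<\varepsilon\le1$.

**Corollary:** There are absolute constants $c,C>0$ such that, for all sufficiently large $K$ and all $0<\varepsilon\le1/33$,
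$$c\,\min\Big\{\log K,\frac{\log\log K}{\varepsilon}\Big\}\ \le\ \log N(K,\varepsilon)\ \le\ \log N_0(K,\varepsilon)\ \le\ C\,\min\Big\{\log K,\frac{\log\log K}{\varepsilon}\Big\}.$$
If moreover $\varepsilon\le1/(50\log K)$, then $N(K,\varepsilon)\ge cK/\log K$.

*Proof:* The upper bound is Proposition 4 together with $N_0\le K$. For the lower bound, take
$$B=\lceil\sqrt{\log K}\rceil,\qquad D=\Big\lfloor\min\Big\{\frac1{33\varepsilon},\frac{\log K}{2\log B}\Big\}\Big\rfloor .$$
For large $K$ we have $D\ge1$, $B^D\le\sqrt K$ and $2(4D)^{B-1}\le\sqrt K$. Proposition 3 gives $\log N\ge D\log B-\log 80$, which has the stated order. For the last assertion, take $B=2$ and the largest $D$ with $8D2^D\le K$. Then $32D<50\log K$, and $2^D$ is of order $K/\log K$. ❑

Neither lower bound requires outcomes that react to the player. Both therefore apply when her own actions have no influence on her opponents.

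## 4. Pairs of Actions and the Guessing Game

Suppose a category contains only the actions $a$ and $a'$, and no fixed action would have done better in that category. Then replacing $a$ by $a'$ is unprofitable, and so is the reverse. This is the reasoning behind the suggestion that pairs suffice. However, a gain from replacing $a$ by a third action $b$ can be concealed by a loss from replacing $a'$ by $b$. Proposition 1 shows that no choice of pairs repairs this for $K\ge4$, since then $\lceil K/2\rceil\le K-2$.

*Proof of Proposition 1:* There are $K-1$ outcomes. For each outcome there is a guess, which pays 1 against that outcome and 0 against the others. The remaining action $z$ always pays $3/4$. *Run* $k$ consists of the periods $10^{k-1}<t\le10^k$. Throughout run $k$ the outcome is $y(k)$, where $y(0),y(1),\dots$ cycles through $Y$.

Suppose that a procedure with $m\le K-2$ categories is $\varepsilon$-calibrated and $\varepsilon$-myopic. Put
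$$Z_k=\sum_{t\le10^k}q_t^{\psi_t}(z),\qquad \zeta=\limsup_k\ Z_k/10^k .$$
By (1) and (2), the number of times $z$ is played through run $k$ is almost surely $Z_k+o(10^k)$. We bound $\zeta$ in two ways.

First, at the end of run $k$ consider replacing $z$ by the guess $y(k)$. Each use of $z$ in run $k$ gains $1/4$, and each earlier use loses at most $3/4$. Calibration gives
$$\tfrac14(Z_k-Z_{k-1})-\tfrac34Z_{k-1}\le(\varepsilon+o(1))10^k .$$
Hence $\zeta\le\frac4{10}\zeta+4\varepsilon$, and so $\zeta\le7\varepsilon$.

Second, at the end of run $k$ at most a tenth of all observations differ from $y(k)$. The categories in which more than a fifth of the observations differ from $y(k)$ therefore hold at most half of all observations. So some category $j(k)$ has at least $10^k/(2m)$ observations, at least $4/5$ of which equal $y(k)$. For large $k$ its belief, which includes the prior, puts probability at least $3/4$ on $y(k)$.

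Any $m+1$ consecutive runs have distinct outcomes, and two of them, say $k<k'\le k+m$, have $j(k)=j(k')$. Between the ends of these two runs, the probability that this category assigns to $y(k)$ falls from at least $3/4$ to at most $1/4$. It changes only when the category is used, and then by at most $2m/10^k$. The category is therefore used at least $10^k/(6m)-1$ times while this probability lies in $[1/3,2/3]$.

At such a belief every guess pays at most $2/3$, which is $1/12$ less than $z$. Since $\varepsilon\le1/24$, an $\varepsilon$-best response puts probability at least $1/2$ on $z$. Thus $Z_{k'}\ge10^k/(12m)-1$. This happens for arbitrarily large $k$, so $\zeta\ge10^{-m}/(12m)$.

Together the two bounds give $\varepsilon\ge10^{-m}/(84m)>10^{-K}/K$, a contradiction. ❑

## 5. A Lower Bound for Larger Errors

The guessing game forces only a very small error. To force a larger one, we arrange actions in a tree in which the better actions are good for shorter spells. Categories with large samples never respond to the shortest spells, and every other way of playing admits a profitable replacement.

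*Proof of Proposition 3:* Take an ordered tree in which each internal node has $B$ children, the root has depth 0, and all leaves have depth $D$. Each internal node has its own set of actions, indexed by $\{1,\dots,4D\}^{B-1}$. Each leaf has one action. This uses at most $2B^D(4D)^{B-1}$ actions, and any others always pay 0.

Time is divided into *tours*. A tour visits the leaves from left to right, spending $L$ periods at each. In tour $k$ we take the integer $L$ to be at least $k$ times the sum of the number of earlier periods and the sizes of all prior samples.

At the start of each tour, one action at each node is drawn uniformly and independently as the node's *key*. An action at an internal node is *live* when the tour is in the subtree of the node's $i$th child, for some $i$, and the action agrees with the key in its first $i-1$ coordinates. A leaf's action is live while the tour is at that leaf. In particular, a key is live throughout the visit to its node.

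A live action at depth $d$ pays $\frac12+\frac d{2D}$, and all other actions pay 0. The outcome is the resulting payoff vector. This defines a finite $Y$ and an outcome function that depends only on past outcomes.

Fix an $\varepsilon$-myopic procedure with $m\le B^D/80$ categories. In a given tour, let $f$ be the expected fraction of periods in which the player chooses a live leaf action. Let $g$ be the expected fraction in which she chooses a live internal action.

We claim that $f\le1/4$. Consider a category whose sample, prior included, has size at least $10L$. At most $L$ of this sample comes from outside the current tour. Against its belief, the root's key therefore pays at least $9/20$, while the action of the current leaf pays at most $2/10$. So its response puts probability at most $4\varepsilon\le1/8$ on that action. At most $10Lm\le LB^D/8$ periods of the tour are assigned to categories with smaller samples. By (1), the probability of playing the current leaf's action is the expected probability that $q_t^{\psi_t}$ gives it. The claim follows.

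Now consider two replacement maps. The first sends each internal action to the key of the last child during whose visit that action is live, and leaves all other actions alone. It loses nothing on leaf actions, or on actions that are not live when played.

Suppose the player chooses a live internal action during the visit to the $i$th child. If $i=B$, this is the last child for that action. If $i<B$, the $i$th coordinate of the node's key has not yet affected any outcome, so the current child is the last with conditional probability $1-1/(4D)$. In that event the replacement pays $1/(2D)$ more than the action, and in any event it pays at least 0. The conditional expected gain is therefore at least $1/(2D)-1/(4D)$. So the first map gains at least $g/(4D)$ per period of the tour in expectation.

The second map sends every action to the root's key. It gains $1/2$ on actions that are not live and loses at most $1/2$ on live ones. Its expected gain per period is at least $\frac12-f-g\ge\frac14-g$.

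If $g\ge1/8$ the first map gains at least $1/(32D)$, and otherwise the second gains at least $1/8$. Earlier tours form a vanishing fraction of time, so $\limsup_T E[C_T/T]\ge1/(32D)$. Since $C_T/T$ is bounded, Fatou's lemma shows that the procedure is not $\varepsilon$-calibrated. ❑

## 6. Two Classification Rules

Both upper bounds rest on the fact that each category does about as well as the best fixed action on its own sample. The following is a version of Proposition 1 of Fudenberg and Levine [1997]. We include a short proof, using an argument that goes back to Hannan [1957]. Let $n_T(j)$ be the number of periods through $T$ that are assigned to $j$.

**Lemma 1:** Suppose $v_j(\alpha)=-\kappa^{-1}\sum_a\alpha(a)\log\alpha(a)+\beta\cdot\alpha$ with $\beta\in[0,\eta]^A$. Put $\rho=\eta+\kappa^{-1}\log K$.

(a) The $n$th observation assigned to $j$ changes its response by at most $\kappa/n$ in the $\ell_1$ norm.

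(b) For every classification rule and outcome function, almost surely
$$\max_b\sum_{t\le T}w_t(j)\big[u_t(b)-q_t^j\cdot u_t\big]\le\rho\,n_T(j)+o(T).$$

*Proof:* The response $q(a)$ is proportional to $\exp\kappa\big(u(a,\gamma^j)+\beta(a)\big)$. When the payoff vector moves in direction $x$, the derivative of $q$ has norm $\kappa\sum_aq(a)|x(a)-q\cdot x|\le\kappa\|x\|_\infty$. The $n$th observation moves each payoff by at most $1/n$. This gives (a).

Let $U$ be the vector of total payoffs against the category's sample, and let $\tilde n$ be the size of that sample, both including the prior. Put $\Phi=\max_\alpha[\alpha\cdot U+\tilde nv_j(\alpha)]$. Since $0\le v_j\le\rho$, we have $\Phi\ge\max_bU(b)$. Suppose the $n$th observation arrives in period $t$, and let $q'$ be the new response. Evaluating both the old and the new objective at $q'$ shows that $\Phi$ rises by at most
$$q'\cdot u_t+\rho\le q_t^j\cdot u_t+\rho+\kappa/n .$$
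Summing over the observations and applying (2) gives (b). ❑

The first rule recovers what is correct in the argument about pairs. One action is paired with every other action, and the classification is chosen so that no third action is attractive. The choice uses regret matching (Hart and Mas-Colell [2000]) with time-dependent weights, as in Lehrer [2003] and Blum and Mansour [2007].

*Proof of Proposition 2:* Fix $z\in A$, and use one category for each $i\ne z$. Category $i$ has the smoothing of Lemma 1, with $\beta(i)=\beta(z)=\eta$ and $\beta=0$ elsewhere. These responses are $\rho$-best responses. The category is drawn from a distribution $w_t$, independently of the action.

To define $w_t$, put $f_t^0(i)=1$, $f_t^1(i)=q_t^i(i)$ and $f_t^2(i)=q_t^i(z)$. For $i,j\ne z$ and $s=0,1,2$, put
$$R_T^s(i,j)=\sum_{t\le T}w_t(i)f_t^s(i)\big[u_t(j)-u_t(i)\big].$$
Let $w_t$ be an invariant distribution of the continuous-time Markov chain whose rate from $i$ to $j$ is $\sum_sf_t^s(i)R_{t-1}^s(i,j)^+$. Invariance implies
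$$\sum_{s,i,j}R_{t-1}^s(i,j)^+\big[R_t^s(i,j)-R_{t-1}^s(i,j)\big]=0$$
for every $u_t$. The sum of the squared positive parts of the $R_t^s(i,j)$ therefore grows by at most $3K$ per period. Hence
$$R_T^s(i,j)\le\sqrt{3KT}.\tag{3}$$

By (2) and the case $s=0$ of (3), there are almost surely numbers $e_T=o(T)$ with the following property. At every date up to $T$, the total payoff of any $j\ne z$ against the sample of category $i$ exceeds that of $i$ by at most $e_T$. Once that sample has size $2e_T/\eta$, the average payoffs differ by at most $\eta/2$ in favor of $j$, and so $q_t^i(j)\le e^{-\kappa\eta/2}$ for $j\notin\{i,z\}$. With $\xi=Ke^{-\kappa\eta/2}$, another application of (2) gives
$$\sum_{t\le T}w_t(i)\sum_{a\notin\{i,z\}}q_t^i(a)\le\xi\,n_T(i)+o(T).\tag{4}$$

Write $\Gamma_i(a,b)=\sum_{t\le T}w_t(i)q_t^i(a)[u_t(b)-u_t(a)]$. Lemma 1(b) says that $\sum_a\Gamma_i(a,b)\le\rho\,n_T(i)+o(T)$ for every $b$. Taking $b=z$ and $b=i$, and using (4), we find that $\Gamma_i(i,z)$ and $\Gamma_i(z,i)$ are each at most $(\rho+\xi)n_T(i)+o(T)$. For $j\ne z$, the cases $s=1,2$ of (3) give
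$$\Gamma_i(i,j)\le o(T),\qquad \Gamma_i(z,j)\le\Gamma_i(z,i)+o(T).$$
Actions $a\notin\{i,z\}$ are covered by (4). Therefore
$$C_T\le\sum_i\sum_a\max_b\Gamma_i(a,b)+o(T)\le(2\rho+3\xi)T+o(T).$$
Take $\eta=\varepsilon/4$ and then $\kappa$ large. ❑

We turn to Proposition 4. Suppose each category $j$ could be given a fixed distribution $\nu_j$ on $A$, which we call its *profile*, in such a way that $p_t=\sum_jw_t(j)\nu_j$ in every period. A replacement map would then amount to playing a fixed mixed action in each category, and by Lemma 1 this gains little. Classifying by the current action achieves this, with point masses as profiles. We achieve it approximately, giving private categories only to actions with substantial probability and pooling the rest.

**Parameters.** Let $K$ be large. If $1/\varepsilon>\log K$, then $K$ categories already meet the bound, so assume $1/\varepsilon\le\log K$. Use logistic fictitious play, with
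$$D=\lceil7/\varepsilon\rceil,\qquad\kappa=D\log K,\qquad\delta=\frac1{12D^2},\qquad\theta_d=\delta^{\,9+2(D+1-d)}\quad(1\le d\le D).$$
Put
$$V=3\kappa\log K,\qquad M=1+D(1+1/\theta_1)(1+V/\delta)^D,\qquad R=\lceil\log_2D\rceil+1 .$$
Since $D\le8\log K$, we have $RM\le(\log K)^{C/\varepsilon}$ for an absolute constant $C$. If $RM\ge K$ we again classify by the current action, so assume $RM<K$.

There are $R$ banks of $M$ categories each. *Epoch* $k$ consists of the periods $2^k\le t<2^{k+1}$, and successive epochs use the banks in rotation. No sample is ever erased.

To *open* a category is to take one from the current bank that has not yet been used in this epoch, and to assign the next $\lceil2^k/K^2\rceil$ periods to it whatever the action. Everything else is suspended during these periods. All other periods are called *regular*. When an epoch ends, any unfinished step is abandoned. By Lemma 1(a), from the end of its opening to the end of the epoch, a category's response travels a total $\ell_1$ distance of at most $\kappa\log(1+K^2)\le V$.

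**Layers.** For a measure $\mu$ on $A$, write $|\mu|$ for its mass. Inequalities and minima of measures are taken action by action.

Each epoch begins by opening a *residual* category. Its current response is denoted $r_0$, and its profile $\nu_0$ is uniform. There are also layers $d=1,\dots,D$. Layer $d$ holds:

- two measures $\mu_d\le s_d$;
- a set of actions $H_d\supseteq H_{d-1}$, where $H_0=\emptyset$;
- for each $a\in H_d\setminus H_{d-1}$, a *private* category with response $q^a$, whose profile is the point mass at $a$;
- one *pooled* category with response $r_d$, whose profile $\nu_d$ is $s_d$ conditioned on $A\setminus H_d$ (or uniform, if that set has $s_d$-mass 0).

Define $x_0=1$. For $d\ge1$, let $x_d=\mu_d(A\setminus H_d)-\delta$ if this is at least $\delta$, and let $x_d=0$ otherwise. The *inflows* to the layers are
$$F_1=r_0,\qquad F_{d+1}=\sum_{a\in H_d}\mu_d(a)\,q^a+x_d\,r_d .$$

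Before each regular period we update the layers in the order $d=1,\dots,D$. To *renew* layer $d$ is to set
$$s_d=\mu_d=F_d,\qquad H_d=H_{d-1}\cup\{a:s_d(a)\ge\theta_d\},$$
and to open new private and pooled categories for it. Layer $d$ is renewed if this is the first update of the epoch, or if an earlier layer has just been renewed. Otherwise $\mu_d$ is replaced by $\min(\mu_d,F_d)$, and the layer is then renewed if $|F_d|-|\mu_d|>\delta$.

Since $|\mu_d|-2\delta\le|F_{d+1}|\le|\mu_d|$, in every regular period we have
$$\mu_d\le F_d,\qquad\mu_d\le s_d,\qquad|s_d|\le1,\qquad|\mu_d|\ge1-3\delta D.\tag{5}$$

**Lemma 2:** Whatever the outcomes, and however the regular periods are classified, at most $M$ categories are opened in an epoch.

*Proof:* Consider a stretch of the epoch in which no layer before $d$ is renewed. During it, $F_d$ is a combination of the responses of a fixed list of categories. The coefficients never increase, and initially they sum to at most 1.

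If the inflow changes from $F_d$ to $F_d'$, the gap $F_d-\mu_d$ becomes
$$(F_d'-\mu_d)^+\le(F_d-\mu_d)+(F_d'-F_d)^+ .$$
Falling coefficients do not add to the last term, so its mass is at most the coefficient-weighted movement of the responses. Over the stretch this totals at most $V$. Each renewal resets the gap to zero, so the gap triggers at most $V/\delta$ renewals in the stretch.

By induction, layer $d$ is renewed at most $(1+V/\delta)^d$ times in the epoch. Each renewal opens at most $1+1/\theta_d\le1+1/\theta_1$ categories. ❑

It remains to classify the regular periods. The delicate point is that the assignment of actions to categories also determines the fixed point (1).

**Lemma 3:** In each regular period there is a deterministic assignment of actions to the current categories for which the solution of (1) satisfies
$$\Big|\Big(p-\sum_jw(j)\nu_j\Big)^+\Big|\le\frac4D .$$

*Proof:* Put $H=H_D$ and $O=A\setminus H$. The set $O$ is nonempty because $M<K$. Assign each $a\in H$ to its private category. We will assign disjoint sets $S_1,\dots,S_D\subseteq O$ to the pooled categories, and the rest of $O$ to the residual category. Write $w_0,w_1,\dots,w_D$ for the resulting weights of the residual and pooled categories.

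*Step 1: Eliminating the private categories.* Define the linear map $Q\mu=\sum_{a\in H}\mu(a)q^a$. Each $q^a$ gives positive mass to $O$, so $Q^n\to0$ geometrically. For $0\le i\le D$ put
$$G_i=\sum_{n\ge0}Q^nr_i,\qquad G=\sum_{i=0}^Dx_iG_i .$$
Comparing masses in $G_i=r_i+QG_i$ shows that $G_i(O)=1$. Equation (1) reads $p=\sum_iw_ir_i+Qp$, so
$$p=\sum_{i=0}^Dw_iG_i.\tag{6}$$
Let $\mu=\sum_d\mu_d$. By (5), $\mu\le\sum_dF_d\le\sum_ix_ir_i+Q\mu$. Iterating this inequality gives
$$G\ge\sum_d\mu_d.\tag{7}$$

*Step 2: Finding actions that can be divided among the pools.* Let
$$S=\{a\in O:\ G_i(a)\le\delta^9\text{ for all }i\}.$$
At most $\sum_{e>d}1/\theta_e+(D+1)/\delta^9$ actions lie outside $H_d\cup S$, and each has $s_d$-mass less than $\theta_d$. Hence
$$s_d\big(A\setminus(H_d\cup S)\big)\le2\delta^2+(D+1)\delta^2\le\delta/2.\tag{8}$$
In particular, $\mu_d(S)\ge x_d+\delta/2$ whenever $d\ge1$ and $x_d>0$.

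*Step 3: Choosing the pools.* We show that the sets $S_d$ can be chosen so that, for some $\lambda>0$,
$$|w_i-\lambda x_i|\le\delta\lambda x_i\qquad(0\le i\le D).\tag{9}$$
If $x_1=\dots=x_D=0$, take all the $S_d$ empty and $\lambda=w_0$.

Otherwise, put $\sigma_i=G_i(S)\le1$ and $Z=G(S)=\sum_ix_i\sigma_i$. By (7) and Step 2,
$$Z\ge\sum_{d\ge1}x_d+\delta/2,\qquad\text{and hence}\qquad\sigma_0=Z-\sum_{d\ge1}x_d\sigma_d\ge\delta/2 .$$
Imagine placing each $a\in S$ independently in $S_d$ with probability $x_d/Z$. Then $G_i(S_d)$ has mean $\sigma_ix_d/Z$ and variance at most $\delta^9$. There are at most $2D^2$ pairs $(i,d)$, and $2D^2\delta<1$. By Chebyshev's inequality, some placement satisfies
$$|G_i(S_d)-\sigma_ix_d/Z|\le\delta^4\quad\text{for all }i,d,$$
and has $S_d$ empty whenever $x_d=0$. Use the first such placement in a fixed ordering.

Put $W=\sum_iw_i=p(O)>0$ and $\lambda=\sum_iw_i\sigma_i/Z$. Since $w_d=p(S_d)$, equation (6) gives $|w_d-\lambda x_d|\le\delta^4W$ for $d\ge1$. By the definition of $\lambda$, we have $\sum_i(w_i-\lambda x_i)\sigma_i=0$. As $\sigma_0\ge\delta/2$, it follows that
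$$|w_i-\lambda x_i|\le2D\delta^3W$$
for all $i$, including $i=0$. Summing over $i$ gives $W\le2D\lambda+W/2$, so $W\le4D\lambda$. Therefore
$$|w_i-\lambda x_i|\le8D^2\delta^3\lambda\le\delta^2\lambda .$$
For each $i$, either $x_i\ge\delta$ or $w_i=x_i=0$. This proves (9).

*Step 4: Comparing play with the profiles.* By (6), (7) and (9),
$$p\ge(1-\delta)\lambda\sum_d\mu_d .$$
Taking masses and using (5) gives $1\ge(1-\delta)\lambda D(1-3\delta D)$. Hence $\lambda\le2/D$.

Let $s_d'$ be the restriction of $s_d$ to $A\setminus H_d$, and let $\mu_d'$ be the restriction of $\mu_d$ to $S$. Then $\mu_d'\le s_d'$ and $x_d\nu_d\le s_d'$. By (5) and (8), $|s_d'|-|\mu_d'|\le3\delta D+\delta/2$. The private categories contribute to $\sum_jw(j)\nu_j$ exactly the restriction of $p$ to $H$. Hence
$$\sum_jw(j)\nu_j-p\ \le\ w_0\nu_0+\lambda\sum_{d=1}^D\big[(1+\delta)s_d'-(1-\delta)\mu_d'\big].$$
Each bracket is a nonnegative measure of mass at most $6\delta D$. So the right side has mass at most $(1+\delta)\lambda+\lambda/2\le4/D$. The left side is a difference of two probability distributions, so its positive and negative parts have equal mass. ❑

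*Proof of Proposition 4:* Classify the regular periods as in Lemma 3. The resulting rule is a deterministic function of the history and the current action. By Lemma 2 it uses at most $RM\le(\log K)^{C/\varepsilon}$ categories. It is $\varepsilon$-myopic because $\kappa^{-1}\log K=1/D$.

Fix $T$. Call a period $t\le T$ *good* if it is regular and lies in one of the last $R$ epochs, counting the one that contains $T$. At most $2^{1-R}T\le T/D$ periods precede those epochs. Openings take at most $2^k/K+K$ periods in epoch $k$, and so at most $2T/K+o(T)\le T/D+o(T)$ periods in all.

Each category is opened at most once in the last $R$ epochs, so it has a single profile $\nu_j$ over the good periods. By Lemma 3, for every $\phi$,
$$\sum_{t\le T}\sum_ap_t(a)u_t(\phi(a))\le\sum_j\sum_a\nu_j(a)\sum_{t\text{ good}}w_t(j)u_t(\phi(a))+\frac{6T}D+o(T).$$
Utilities are nonnegative, so the first term on the right is at most $\sum_j\max_b\sum_{t\le T}w_t(j)u_t(b)$. By Lemma 1(b) and (1), this is almost surely at most $\sum_{t\le T}p_t\cdot u_t+T/D+o(T)$. With (2), we conclude that $\limsup C_T/T\le7/D\le\varepsilon$. ❑

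## 7. Conclusion

When the calibration error must vanish, the Fudenberg–Levine rule of one category per action is within one category of the best possible, however elaborate the classification. When a fixed small error is tolerated, the number of categories needed grows only as a power of $\log K$, with an exponent of order $1/\varepsilon$. If all players in a game use the rule of Proposition 4, the empirical distribution of play almost surely approaches the set of $\varepsilon$-correlated equilibria.

We have counted categories and not computation, and the classification rules of Section 6 keep statistics of their own. Two questions remain open. We have not identified the constant in the exponent. Also, Proposition 2 uses a random rule and category-specific smoothing, so for deterministic rules with a common smoothing function we do not know whether the count at very small errors is $K-1$ or $K$.
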